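# A Short Derivation of the Asymptotic Law of Randomly-Projected Linear Discriminant Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of randomly-projected linear discriminants are used to classify data with more features than samples. Niyazi et al. (2024) showed that, when the dimensions grow proportionally, the members of such an ensemble are asymptotically jointly Gaussian with explicit parameters. They deduced the effect of the ensemble size and the optimality of equal-weight discriminant averaging. We give a short, self-contained proof of these results under the same assumptions. It averages over the training data before averaging over the projections, and consists of one concentration lemma and two Gaussian integrations by parts. No resolvent equivalent, regularization or exchange of limits is needed. The variance of one discriminant and the covariance of two turn out to be values of the same one-line formula. The proof also gives convergence in total variation, with a rate.

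**Keywords:** linear discriminant analysis, random projection, classification ensembles, deterministic equivalents, Gaussian integration by parts

## 1. Introduction

Linear Discriminant Analysis (LDA) (Fisher, 1936) inverts a sample covariance matrix, which is impossible when features outnumber samples. One remedy is to train LDA on several random low-dimensional projections of the data. The resulting randomly-projected LDA (RP-LDA) discriminants can be averaged (Durrant and Kabán, 2015) or made to vote (Cannings and Samworth, 2017).

Niyazi et al. (2024), cited below as [N24], analyze both schemes for Gaussian classes. Their main theorem is the asymptotic Gaussian law of the discriminants, with explicit Deterministic Equivalents (DEs) for the means, variances and covariances. It is stated for the joint law as their Theorem 8, and for the averaged discriminants as their Theorems 3–5 and Corollary 6. Their results on voting and optimality (Theorems 7, 9 and 10) are deduced from it.

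The difficulty lies in the second moments. The proof in [N24] fixes the sample covariance, which may be singular, and regularizes the projected inverse. It splits the variance into sixteen terms along the range and kernel of the sample covariance. It then applies resolvent equivalents (Kammoun et al., 2019), first for the projection and again for the data, and removes the regularization. It imports a variance bound from Hachem et al. (2013), and the mean and the infinite-ensemble variance from Niyazi et al. (2020).

We know of no other proof of this theorem. The closest general tools are the equivalents for sketched inverses of LeJeune et al. (2024), which Patil and LeJeune (2024) apply to regression ensembles. These could replace the sixteen-term expansion, but they rest on resolvent theory or free probability. They would also leave the second stage to be done, namely the first- and second-order equivalents for a resolvent of the sample covariance and the passage from almost-sure limits to moments.

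The present work reverses the order of averaging. Given the projections, each inverted matrix is a nonsingular Wishart matrix, and each projection matters only through an orthogonal projector $P_k$. The proof has three steps:

- The Poincaré inequality shows at once that all relevant quantities concentrate, so only expectations have to be computed (Lemma 5).
- One integration by parts in the projection gives $\mathbb E P_k$ (Lemma 6).
- One integration by parts in the data expresses the variance and the covariance through $\mathbb E[P_kP_l]$ (Lemma 7). This matrix is $\mathbb EP_k$ if $k=l$ and $(\mathbb EP_k)^2$ otherwise, so the projections need no second-order analysis.

Several ingredients are known. Combining integration by parts with the Poincaré inequality is a standard method (Hachem et al., 2008; Pastur and Shcherbina, 2011), and integration by parts for Wishart matrices goes back to Stein and to Haff (1979). The approximation of $\mathbb EP_k$, which we reprove, appears in Dereziński et al. (2020) and, in almost-sure form, in LeJeune et al. (2024). Wishart computations for unprojected LDA are classical (see Wang and Jiang, 2018). Absorbing a *single* projection into the data is familiar in regression (Bach, 2024; Patil and LeJeune, 2024). What makes this order of averaging work for an ensemble is Lemma 7, which handles two subspaces in general position. Its denominator has a precedent in the formulas of LeJeune et al. (2020) for least squares on coordinate subspaces with isotropic data.

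Section 2 defines the classifiers, Section 3 states the results, and Section 4 discusses their scope. Appendices A–C contain the complete proof. Appendix D checks that our constants equal those of [N24].

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|f\|_{L^4}=(\mathbb Ef^4)^{1/4}$, $e_j$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. The standard Gaussian distribution function is $\Phi$, and $d_{\rm TV}$ is the total variation distance. For deterministic matrices, $O(\cdot)$ refers to the spectral norm. All statements concern sufficiently large $n$.

## 2. Problem Formulation

### 2.1 Classification Setting

Class $\mathcal C_i$, $i=0,1$, has distribution $\mathcal N(\mu_i,\Sigma)$ on $\mathbb R^p$ and prior probability $\pi_i$. The training set $\mathcal T$ consists of independent points, $n_i$ of them from $\mathcal C_i$. Put $n=n_0+n_1$ and $N=n-2$. Let $\hat\mu_i$ be the sample means and $\hat\Sigma$ the pooled sample covariance, with divisor $N$.

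The projections $R_1,R_2,\ldots\in\mathbb R^{d\times p}$ have independent $\mathcal N(0,1/d)$ entries. The projections, the training set and the labelled test point $x$ are mutually independent. We write $\mathcal R$ for the collection of projections and $\mathcal F=(\mathcal T,\mathcal R)$.

### 2.2 Randomly-Projected Discriminants and Their Ensembles

The $k$th RP-LDA discriminant is
$$
W_k=(\hat\mu_1-\hat\mu_0)^\top R_k^\top(R_k\hat\Sigma R_k^\top)^{-1}R_k\Big(x-\frac{\hat\mu_0+\hat\mu_1}{2}\Big)+\ln\frac{n_1}{n_0}. \tag{1}
$$
Let $\mathbf W=(W_1,\ldots,W_M)^\top$. Discriminant averaging uses $W_{(M)}=M^{-1}\sum_{k\le M}W_k$, whose limit as $M\to\infty$ is the infinite ensemble $W_{(\infty)}=\mathbb E[W_1\mid\mathcal T,x]$. Vote averaging uses $W_{\rm vote}=M^{-1}\#\{k\le M:W_k>0\}$.

For $1\le M\le\infty$, let $m_i(M)$ and $\sigma_i^2(M)$ be the mean and variance of $W_{(M)}$ given only that $x\in\mathcal C_i$.

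## 3. Asymptotic Results

We let $n\to\infty$ under the conditions of [N24]:

(a) $p/n$ is bounded away from $0$ and $\infty$;

(b) $d/n$ stays in a compact subset of $(0,1)$;

(c) $d/p$ stays in a compact subset of $(0,1)$;

(d) $n_i/n$ has a limit in $(0,1)$, $i=0,1$;

(e) $\|\mu_1-\mu_0\|$ is bounded;

(f) $\|\Sigma\|$ is bounded;

(g) $\lambda_{\min}(\Sigma)$ is bounded away from $0$.

For $\theta>0$ let $T_\theta=\theta\Sigma(I+\theta\Sigma)^{-1}$. Its trace increases from $0$ to $p$, so there is a unique $s>0$ with $\operatorname{tr}T_s=d$. Put
$$
T=T_s,\qquad c=\frac dN,\qquad \delta=\Sigma^{-1/2}(\mu_1-\mu_0),\qquad K=\delta\delta^\top+\Big(\frac1{n_0}+\frac1{n_1}\Big)I .
$$
The DEs are
$$
\bar m_i=\frac{1}{2(1-c)}\Big[(-1)^{i+1}\delta^\top T\delta+\frac d{n_0}-\frac d{n_1}\Big]+\ln\frac{n_1}{n_0}, \tag{2}
$$
$$
\bar\sigma^2(1)=V(T),\qquad\bar\sigma^2(\infty)=V(T^2),\qquad\text{where}\quad V(Q)=\frac{\operatorname{tr}(KQ)}{(1-c)^2\,(1-\operatorname{tr}Q/N)}, \tag{3}
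$$
$$
\bar\sigma^2(M)=\frac1M\bar\sigma^2(1)+\Big(1-\frac1M\Big)\bar\sigma^2(\infty). \tag{4}
$$

Appendix D shows that (2) and (3) are expressions (15), (40) and (45) of [N24], with one difference. That paper writes $\ln(\pi_1/\pi_0)$ in the mean, which presupposes $n_i/n\to\pi_i$. In that case the two versions differ by $o(1)$, and all results below hold for theirs with $o(1)$ in place of the rates.

### 3.1 Discriminant Statistics and Asymptotic Distributions

The first theorem contains Theorem 8 of [N24].

**Theorem 1** *(Joint law of $M$ RP-LDA discriminants) Assume (a)–(g), fix $M<\infty$, and let*
$$
\bar\Pi=\big(\bar\sigma^2(1)-\bar\sigma^2(\infty)\big)I_M+\bar\sigma^2(\infty)\mathbf 1\mathbf 1^\top .
$$
*Let $\Delta_i$ be the total variation distance between $\mathcal N(\bar m_i\mathbf 1,\bar\Pi)$ and the law of $\mathbf W$ given $\mathcal F$ and $x\in\mathcal C_i$. Then $\mathbb E\Delta_i=O(n^{-1/2})$ and $\Delta_i\to0$ almost surely. In particular,*
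$$
d_{\rm TV}\big(\operatorname{Law}(\mathbf W\mid x\in\mathcal C_i),\ \mathcal N(\bar m_i\mathbf 1,\bar\Pi)\big)=O(n^{-1/2}).
$$

**Proof** See Appendix C.1. ■

The second contains Theorems 3–5 and Corollary 6 of [N24].

**Theorem 2** *(Single discriminant, finite ensemble and infinite ensemble) Assume (a)–(g). Both $\bar\sigma^2(\infty)$ and $\bar\sigma^2(1)-\bar\sigma^2(\infty)$ are bounded below by a positive constant. Uniformly in $1\le M\le\infty$,*
$$
m_i(M)=\bar m_i+O(1/n),\qquad \sigma_i^2(M)=\bar\sigma^2(M)+O(1/n),
$$
$$
d_{\rm TV}\Big(\operatorname{Law}\Big(\frac{W_{(M)}-\bar m_i}{\bar\sigma(M)}\,\Big|\,x\in\mathcal C_i\Big),\ \mathcal N(0,1)\Big)=O(n^{-1/2}).
$$
*For each $M\le\infty$, the mean and variance of $W_{(M)}$ given $\mathcal F$ and $x\in\mathcal C_i$ are almost surely $\bar m_i+o(1)$ and $\bar\sigma^2(M)+o(1)$.*

**Proof** See Appendices B.3 and C.2. ■

Thus adding projections leaves the asymptotic means unchanged and strictly lowers the asymptotic variance. Theorem 7 of [N24] follows at once.

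**Corollary 3** *(Vote averaging) In the setting of Theorem 1, let $\bar{\mathbf W}\sim\mathcal N(\bar m_i\mathbf 1,\bar\Pi)$. Given $x\in\mathcal C_i$, the law of $MW_{\rm vote}$ is within $O(n^{-1/2})$ in total variation of the correlated binomial law of $\#\{k:\bar W_k>0\}$. Its trials have success probability and pairwise correlation*
$$
\bar p_i=\Phi\Big(\frac{\bar m_i}{\bar\sigma(1)}\Big),\qquad \bar\rho_i=\frac{\mathbb P(\bar W_1>0,\bar W_2>0)-\bar p_i^2}{\bar p_i(1-\bar p_i)} .
$$

**Proof** Apply the map $w\mapsto\#\{k:w_k>0\}$ in Theorem 1. A measurable map cannot increase total variation distance. ■

### 3.2 Asymptotically Optimal Combination of the Discriminants

A *combining rule* is a measurable function $\phi(\mathbf W,\mathcal F)\in[0,1]$, the probability of predicting $\mathcal C_1$. This includes voting, and any weighting or selection of the $M$ projections based on the training data. The next result contains Theorems 9 and 10 of [N24].

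**Corollary 4** *(Neyman–Pearson and maximum a posteriori optimality) Assume (a)–(g) and fix $M<\infty$. The following hold uniformly over combining rules.*

*(i) Fix $\alpha\in(0,1)$ and let $\eta$ satisfy $\mathbb P(W_{(M)}>\eta\mid x\in\mathcal C_0)=\alpha$. No rule with false positive rate at most $\alpha$ exceeds the true positive rate of the test $W_{(M)}>\eta$ by more than $O(n^{-1/2})$.*

*(ii) No rule improves by more than $O(n^{-1/2})$ on the misclassification probability of the rule that predicts $\mathcal C_1$ when*
$$
\frac{\bar m_1-\bar m_0}{\bar\sigma^2(M)}\Big(W_{(M)}-\frac{\bar m_0+\bar m_1}2\Big)+\ln\frac{\pi_1}{\pi_0}>0. \tag{5}
$$

**Proof** See Appendix C.3. ■

## 4. Conclusion and Limitations

The projections affect the asymptotic law only through the matrix $T$, the approximate mean of a random projector. A projector multiplied by itself has mean close to $T$, while the product of two independent projectors has mean close to $T^2$. The benefit of averaging comes from the inequality $T^2\prec T$.

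As in [N24], both the data and the projections are Gaussian, and the optimality statement is for fixed $M$. It does not cover selection from a pool of projections that grows with $n$. We have not treated the separate estimation results of [N24] (Theorems 11 and 12), nor the relaxation of (g) suggested in its Remark 1.

## Appendix A. Reduction and Concentration

### A.1 Standard Gaussian Facts

The moment computations use only the following two facts.

**(G1)** Let $\gamma$ be a standard Gaussian vector, and let $f$ be a rational function of $\gamma$ such that $f$ and $\|\nabla f\|$ are square integrable. Then
$$
\mathbb E[\gamma_jf]=\mathbb E[\partial_jf],\qquad \operatorname{Var}f\le\mathbb E\|\nabla f\|^2 .
$$
These are Gaussian integration by parts and the Poincaré inequality (Pastur and Shcherbina, 2011, Chapter 2). Poles cause no difficulty. On almost every line parallel to an axis, $f$ is a square-integrable rational function of one variable, so it has no real pole. The one-dimensional statements therefore apply, and they extend to $\gamma$ by Fubini's theorem and tensorization of the variance.

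**(G2)** Let $Y$ be an $a\times b$ standard Gaussian matrix with $2\le a\le b-2$. Then $\mathbb E(YY^\top)^{-1}=I/(b-a-1)$ (Muirhead, 1982, Section 3.2). For $t>0$,
$$
\mathbb P\big(\|Y\|>\sqrt a+\sqrt b+t\big)\le e^{-t^2/2},\qquad
\mathbb P\Big(\|(YY^\top)^{-1}\|^{1/2}>\frac{e\sqrt b\;t}{b-a+1}\Big)\le t^{-(b-a+1)}
$$
(Davidson and Szarek, 2001, Theorem II.13; Halko et al., 2011, Proposition A.3). Hence, if $b\to\infty$ with $\limsup a/b<1$, each fixed moment of $\|Y\|/\sqrt b$ and of $b\|(YY^\top)^{-1}\|$ is $O(1)$.

### A.2 Whitening

Gaussian sample means are independent of the sample covariance. We can therefore write
$$
\hat\mu_i=\mu_i+\Sigma^{1/2}\xi_i/\sqrt{n_i},\qquad \hat\Sigma=\Sigma^{1/2}S\Sigma^{1/2},\qquad S=ZZ^\top/N,
$$
where $\xi_0,\xi_1\in\mathbb R^p$ and $Z\in\mathbb R^{p\times N}$ are independent and standard Gaussian. Define
$$
H_k=\Sigma^{1/2}R_k^\top,\qquad B_k=(H_k^\top H_k)^{-1},\qquad P_k=H_kB_kH_k^\top,\qquad A_k=H_k(H_k^\top SH_k)^{-1}H_k^\top,
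$$
$$
u=\delta+\frac{\xi_1}{\sqrt{n_1}}-\frac{\xi_0}{\sqrt{n_0}},\qquad
v_i=\frac12\Big((-1)^{i+1}\delta-\frac{\xi_1}{\sqrt{n_1}}-\frac{\xi_0}{\sqrt{n_0}}\Big).
$$

Fix the class $i$ and write $x=\mu_i+\Sigma^{1/2}\xi$. Then (1) reads $W_k=u^\top A_k(v_i+\xi)+\ln(n_1/n_0)$. Given $\mathcal F$, the vector $\mathbf W$ is thus exactly $\mathcal N(\zeta,\Pi)$, where
$$
\zeta_k=u^\top A_kv_i+\ln\frac{n_1}{n_0},\qquad \Pi_{kl}=u^\top A_kA_lu. \tag{6}
$$

The matrix $P_k$ is an orthogonal projector of rank $d$, and the definitions give
$$
A_kP_k=A_k,\qquad A_kSP_k=P_k. \tag{7}
$$
The matrix $U_k=H_kB_k^{1/2}$ has orthonormal columns, $P_k=U_kU_k^\top$, and
$$
(H_k^\top SH_k)^{-1}=B_k^{1/2}(U_k^\top SU_k)^{-1}B_k^{1/2}. \tag{8}
$$
Given $\mathcal R$, the matrix $U_k^\top Z$ is $d\times N$ standard Gaussian, so (G2) applies to $U_k^\top SU_k$.

### A.3 Concentration

Let $\gamma$ collect the standard Gaussian entries of $\xi_0$, $\xi_1$, $Z$ and the matrices $\sqrt d\,R_k$ under consideration. For a matrix function $X$ of $\gamma$, put $|\nabla X|=\sup_{\|h\|=1}\|\partial_hX\|$, where $\partial_h$ is the directional derivative. Call $X$ *regular* if its entries are rational in $\gamma$ and, for every fixed $q\ge1$,
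$$
\mathbb E\|X\|^q=O(1),\qquad \mathbb E|\nabla X|^q=O(n^{-q/2}).
$$
Vectors and scalars count as matrices.

**Lemma 5** *(Concentration)*

*(i) The matrices $H_k,B_k,P_k,S,A_k,u,v_i$ are regular. Regularity is preserved by sums, products and transposes, and by $X\mapsto n^{-1}\operatorname{tr}X$ for square matrices of size $O(n)$.*

*(ii) If $f$ is a regular scalar and $X$ is a regular matrix, then*
$$
\|f-\mathbb Ef\|_{L^4}=O(n^{-1/2}),\qquad \mathbb E[fX]=\mathbb Ef\;\mathbb EX+O(1/n).
$$

**Proof** (i) The closure properties follow from the product rule, Hölder's inequality, and the bound $|\operatorname{tr}X|\le m\|X\|$ for $m\times m$ matrices. Moreover $|\nabla X^{-1}|\le\|X^{-1}\|^2|\nabla X|$, so the inverse of a regular matrix is regular provided each moment of its norm is $O(1)$.

Bounded deterministic matrices are regular. So are $R_k$, $Z/\sqrt N$ and $\xi_i/\sqrt{n_i}$, because their norms have bounded moments and each is a block of $\gamma$ multiplied by $O(n^{-1/2})$. It remains to bound the two inverses. We have $\|B_k\|\le\|\Sigma^{-1}\|\,\|(R_kR_k^\top)^{-1}\|$ and, by (8), $\|(H_k^\top SH_k)^{-1}\|\le\|B_k\|\,\|(U_k^\top SU_k)^{-1}\|$. Both have bounded moments by (G2), (b), (c) and (g).

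(ii) Let $f_0=f-\mathbb Ef$. The Poincaré inequality gives $\mathbb Ef_0^2=O(1/n)$. Applying it to $f_0^2$, with $y=(\mathbb Ef_0^4)^{1/2}$, gives
$$
y^2\le(\mathbb Ef_0^2)^2+4\,\mathbb E\big[f_0^2|\nabla f|^2\big]\le O(n^{-2})+O(n^{-1})\,y .
$$
Hence $y=O(1/n)$. Finally, for deterministic unit vectors $a,b$, the Cauchy–Schwarz and Poincaré inequalities give
$$
|\operatorname{Cov}(f,a^\top Xb)|\le\big(\mathbb E|\nabla f|^2\;\mathbb E|\nabla X|^2\big)^{1/2}=O(1/n).\qquad■
$$

In particular, $\zeta_k$ and $\Pi_{kl}$ are regular, and it suffices to find their expectations.

## Appendix B. Class-Conditional Discriminant Statistics

We use one observation about the bounded condition number $\kappa=\|\Sigma\|\,\|\Sigma^{-1}\|$. For $\theta>0$, each of the functions
$$
\varphi(\lambda)=\frac{\lambda}{(1+\theta\lambda)(1+s\lambda)},\qquad \frac{s\lambda}{1+s\lambda},\qquad\frac1{1+s\lambda}
$$
satisfies $|\lambda\varphi'(\lambda)/\varphi(\lambda)|\le1$ on $(0,\infty)$. Any two eigenvalues of $\varphi(\Sigma)$ are therefore within a factor $\kappa$ of each other, so
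$$
\frac{\operatorname{tr}\varphi(\Sigma)}{\kappa p}\,I\preceq\varphi(\Sigma)\preceq\frac{\kappa\operatorname{tr}\varphi(\Sigma)}{p}\,I. \tag{9}
$$

### B.1 Means

**Lemma 6** *(Mean projector)* $\ \mathbb EP_k=T+O(1/n)$.

**Proof** Drop the index $k$ and put $F=BH^\top$, so that $P=HF=\sum_{j,t}H_{jt}\,e_je_t^\top F$. Differentiation gives
$$
\frac{\partial F}{\partial H_{jt}}=Be_te_j^\top(I-P)-Fe_je_t^\top F .
$$
The columns of $H$ are independent $\mathcal N(0,\Sigma/d)$ vectors, so integration by parts yields
$$
\mathbb EP=\frac1d\,\Sigma\;\mathbb E\sum_{j,t}e_je_t^\top\frac{\partial F}{\partial H_{jt}}
=\frac1d\,\Sigma\;\mathbb E\big[(\operatorname{tr}B)(I-P)-F^\top F\big].
$$
Let $\theta=\mathbb E\operatorname{tr}B/d>0$. By Lemma 5, $\mathbb EP=\theta\Sigma(I-\mathbb EP)+O(1/n)$. Since $\|(I+\theta\Sigma)^{-1}\|\le1$, it follows that $\mathbb EP=T_\theta+O(1/n)$.

Now $\operatorname{tr}P=d=\operatorname{tr}T$, so taking traces gives $\operatorname{tr}(T_\theta-T)=O(1)$. Also
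$$
T_\theta-T=(\theta-s)\,\Sigma(I+\theta\Sigma)^{-1}(I+s\Sigma)^{-1}.
$$
By (9), $\|T_\theta-T\|\le\kappa|\operatorname{tr}(T_\theta-T)|/p=O(1/n)$. ■

By (8) and the inverse Wishart mean in (G2),
$$
\mathbb E[A_k\mid\mathcal R]=\frac{N}{N-d-1}\,P_k. \tag{10}
$$
Thus $\mathbb EA_k=T/(1-c)+O(1/n)$. The pair $(u,v_i)$ is independent of $A_k$, and
$$
\mathbb E[v_iu^\top]=\frac12\Big[(-1)^{i+1}\delta\delta^\top+\Big(\frac1{n_0}-\frac1{n_1}\Big)I\Big]
$$
has bounded trace norm. Substituting in (6) gives
$$
\mathbb E\zeta_k=\operatorname{tr}\big(\mathbb EA_k\,\mathbb E[v_iu^\top]\big)+\ln\frac{n_1}{n_0}=\bar m_i+O(1/n). \tag{11}
$$

### B.2 Variances and Covariances

**Lemma 7** *(Product of two projected inverses) For any $k,l$, equal or not, let $Q=\mathbb E[P_kP_l]$. Then*
$$
\mathbb E[A_kA_l]=\frac{Q}{(1-c)^2\,(1-\operatorname{tr}Q/N)}+O(1/n).
$$

**Proof** Let $z_1,\ldots,z_N$ be the columns of $Z$. By (7),
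$$
P_kA_l=A_kSP_kA_l=\frac1N\sum_{j,t}Z_{jt}\;A_k\,e_jz_t^\top P_k\,A_l .
$$
Take expectations and integrate by parts in $Z_{jt}$, using
$$
\frac{\partial z_t}{\partial Z_{jt}}=e_j,\qquad \frac{\partial A_k}{\partial Z_{jt}}=-\frac1NA_k(e_jz_t^\top+z_te_j^\top)A_k .
$$
After summing over $j,t$ and applying (7), the three factors that depend on $Z$ contribute as follows:
$$
\begin{aligned}
z_t:&\qquad A_kA_l,\\
A_k:&\qquad-\tfrac1NA_kA_l-\tfrac1N(\operatorname{tr}A_k)\,P_kA_l,\\
A_l:&\qquad-\tfrac1NA_kA_lP_kSA_l-\tfrac1N\operatorname{tr}(P_kA_lS)\,A_kA_l .
\end{aligned}
$$
By Lemma 5, the first term in each of the last two lines has expectation $O(1/n)$, and the normalized traces can be replaced by their means at a cost of $O(1/n)$. Hence
$$
\Big(1+\frac{\mathbb E\operatorname{tr}A_k}{N}\Big)\mathbb E[P_kA_l]=\Big(1-\frac{\mathbb E\operatorname{tr}(P_kA_lS)}{N}\Big)\mathbb E[A_kA_l]+O(1/n). \tag{12}
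$$
By (10), the left side is $\frac{N(N-1)}{(N-d-1)^2}\,Q=Q/(1-c)^2+O(1/n)$.

For the remaining trace, use the reflection $J=2P_l-I$. Given $\mathcal R$, replacing $Z$ by $JZ$ preserves its law. This replacement leaves $A_l$ unchanged, because $JH_l=H_l$. By (7), it turns $A_lS$ into $A_lJSJ=2P_l-A_lS$. Therefore $\mathbb E[A_lS\mid\mathcal R]=P_l$, and $\mathbb E\operatorname{tr}(P_kA_lS)=\operatorname{tr}Q$.

Finally, $\operatorname{tr}Q\le d$, so $1-\operatorname{tr}Q/N\ge1-c$ is bounded away from zero. Dividing (12) by this factor proves the lemma. ■

If $k=l$, then $Q=\mathbb EP_k=T+O(1/n)$. If $k\ne l$, then $Q=(\mathbb EP_k)^2=T^2+O(1/n)$ by independence. The vector $u$ is independent of $A_kA_l$, and $\mathbb E[uu^\top]=K$ has bounded trace norm. Since $\bar\Pi$ has diagonal entries $V(T)$ and off-diagonal entries $V(T^2)$, we obtain
$$
\mathbb E\Pi_{kl}=\operatorname{tr}\big(K\,\mathbb E[A_kA_l]\big)=\bar\Pi_{kl}+O(1/n). \tag{13}
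$$
Lemma 5, (11) and (13) now give
$$
\|\zeta_k-\bar m_i\|_{L^4}+\|\Pi_{kl}-\bar\Pi_{kl}\|_{L^4}=O(n^{-1/2}). \tag{14}
$$
Each of these estimates involves at most two projections, so its constant does not depend on $M$.

### B.3 Strict Reduction of the Variance

We have $\operatorname{tr}T=d$ and $\operatorname{tr}(I-T)=p-d$. By (9) and (c), there is a constant $\epsilon>0$ such that $\epsilon I\preceq T\preceq(1-\epsilon)I$. Hence $T^2\succeq\epsilon^2I$ and $T-T^2\succeq\epsilon^2I$. The denominator of $V(T)$ is at most that of $V(T^2)$, and both lie in $(0,1)$. Consequently
$$
\bar\sigma^2(\infty)\ge\operatorname{tr}(KT^2),\qquad \bar\sigma^2(1)-\bar\sigma^2(\infty)\ge\operatorname{tr}\big(K(T-T^2)\big).
$$
Both right sides are at least $\epsilon^2\operatorname{tr}K\ge4\epsilon^2p/n$, which is bounded away from zero by (a).

## Appendix C. Asymptotic Distributions and Optimality

### C.1 Proof of Theorem 1

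In a fixed dimension, if $\bar\Gamma\succeq\epsilon I$, then
$$
d_{\rm TV}\big(\mathcal N(a,\Gamma),\mathcal N(\bar a,\bar\Gamma)\big)\le C\big(\|a-\bar a\|+\|\Gamma-\bar\Gamma\|\big), \tag{15}
$$
where $C$ depends only on $\epsilon$ and the dimension. This is trivial if $\|\Gamma-\bar\Gamma\|>\epsilon/2$. Otherwise the eigenvalues $t_j$ of $\bar\Gamma^{-1/2}(\Gamma-\bar\Gamma)\bar\Gamma^{-1/2}$ satisfy $|t_j|\le\|\Gamma-\bar\Gamma\|/\epsilon\le1/2$. Twice the Kullback–Leibler divergence is then
$$
\|\bar\Gamma^{-1/2}(a-\bar a)\|^2+\sum_j\big(t_j-\ln(1+t_j)\big)\le\frac{\|a-\bar a\|^2}{\epsilon}+\sum_jt_j^2,
$$
and (15) follows from Pinsker's inequality.

By Appendix B.3, the smallest eigenvalue of $\bar\Pi$ is bounded away from zero. So (6), (14) and (15) give $\|\Delta_i\|_{L^4}=O(n^{-1/2})$. This bounds $\mathbb E\Delta_i$. It also makes $\mathbb E\Delta_i^4$ summable in $n$, which gives almost-sure convergence. Averaging over $\mathcal F$ gives the last assertion. ■

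### C.2 Proof of Theorem 2

Given $\mathcal F$ and $x\in\mathcal C_i$, the variable $W_{(M)}$ is Gaussian. For finite $M$, its mean and variance are
$$
a_M=\frac1M\sum_k\zeta_k,\qquad b_M=\frac1{M^2}\sum_{k,l}\Pi_{kl}.
$$
Since $A_1$ and $A_2$ are independent and identically distributed given $\mathcal T$, for $M=\infty$ they are
$$
a_\infty=\mathbb E[\zeta_1\mid\mathcal T],\qquad b_\infty=u^\top\big(\mathbb E[A_1\mid\mathcal T]\big)^2u=\mathbb E[\Pi_{12}\mid\mathcal T].
$$

Note that $M^{-2}\sum_{k,l}\bar\Pi_{kl}=\bar\sigma^2(M)$. Averaging and conditioning commute with expectation and do not increase $L^4$ bounds. So (11), (13) and (14) give, uniformly in $M\le\infty$,
$$
\mathbb Ea_M=\bar m_i+O(1/n),\qquad \mathbb Eb_M=\bar\sigma^2(M)+O(1/n),
$$
$$
\|a_M-\bar m_i\|_{L^4}+\|b_M-\bar\sigma^2(M)\|_{L^4}=O(n^{-1/2}).
$$
The moment assertions follow from $m_i(M)=\mathbb Ea_M$ and $\sigma_i^2(M)=\mathbb Eb_M+\operatorname{Var}a_M$. The Gaussian approximation follows from (15) in dimension one, because $\bar\sigma^2(M)\ge\bar\sigma^2(\infty)$ is bounded away from zero. Summability of the fourth moments gives the almost-sure assertions. ■

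### C.3 Proof of Corollary 4

Let $G_i=\mathcal N(\bar m_i\mathbf 1,\bar\Pi)$ and $\bar m=\bar m_1-\bar m_0=\delta^\top T\delta/(1-c)\ge0$. Since $\bar\Pi\mathbf 1=M\bar\sigma^2(M)\mathbf 1$,
$$
\ln\frac{dG_1}{dG_0}(w)=\frac{\bar m}{\bar\sigma^2(M)}\Big(\frac{\mathbf 1^\top w}{M}-\frac{\bar m_0+\bar m_1}2\Big).
$$
For testing $G_0$ against $G_1$, rule (5) is therefore the Bayes rule. By the Neyman–Pearson lemma, thresholding the average of the coordinates is most powerful. Its power at level $a$ is $\beta(a)=\Phi\big(\Phi^{-1}(a)+\bar m/\bar\sigma(M)\big)$.

Put $\varepsilon=\max_i\mathbb E\Delta_i=O(n^{-1/2})$. A combining rule $\phi$ defines a randomized test $\bar\phi(w)=\mathbb E\phi(w,\mathcal F)$, which does not depend on the class. By Theorem 1,
$$
\Big|\mathbb E[\phi\mid x\in\mathcal C_i]-\int\bar\phi\,dG_i\Big|\le\varepsilon,\qquad i=0,1 .
$$
So the error of (5) exceeds that of any rule by at most $2\varepsilon$, which proves (ii).

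Likewise, a rule with false positive rate at most $\alpha$ has true positive rate at most $\beta(\alpha+\varepsilon)+\varepsilon$. The test $W_{(M)}>\eta$ has true positive rate at least $\beta(\alpha-\varepsilon)-\varepsilon$. Since $\beta$ is Lipschitz near $\alpha$, uniformly in $n$, this proves (i). ■

## Appendix D. Agreement with the Published Expressions

This appendix is not used in the proofs. It checks by substitution that the DEs of [N24] equal ours. The symbols $y^*$, $g$, $\mathbf E$, $\Omega$ and $\nu=\lim_{\beta\to0}\tilde\nu_1(\beta)$ are those of its Appendix A, and we work in an eigenbasis of $\Sigma$.

The equation defining $y^*$ says that $py^*/N=s$, and $g=y^*$ solves their (16)–(17). Their definitions then give
$$
\nu=\frac s{1-c},\qquad \mathbf E=\nu(I-T),\qquad \Sigma\mathbf E=\frac T{1-c},\qquad \Omega=\frac{\operatorname{tr}T^2}N .
$$
Their (15) becomes our (2), up to the logarithmic term discussed in Section 3. With $L(X)=\operatorname{tr}(KX)$, their (45) is $L(\Sigma^2\mathbf E^2)/(1-\Omega)=V(T^2)$.

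Their (40) equals their (45) plus $\nu^{-2}ab_1/b_2$, where the quantities below are simplified using $\Sigma\mathbf E^2=\nu(T-T^2)/(1-c)$:
$$
\begin{aligned}
r&:=\frac{(1-c)^2\operatorname{tr}(\Sigma\mathbf E^2)}{N(1-\Omega)}=\frac{\nu(1-c)(c-\Omega)}{1-\Omega},\\
a&:=L(\Sigma\mathbf E^2)+rL(\Sigma^2\mathbf E^2)=\frac\nu{1-c}\Big[L(T)-\frac{1-c}{1-\Omega}L(T^2)\Big],\\
b_1&:=\frac{\operatorname{tr}(\Sigma\mathbf E^2)}{d(1-\Omega)}=\frac{\nu(c-\Omega)}{c(1-c)(1-\Omega)},\\
b_2&:=1-\frac{\operatorname{tr}[(I-\mathbf E/\nu)^2]}d-\frac{r\operatorname{tr}(\Sigma\mathbf E^2)}{\nu^2d}=\frac{(1-c)(c-\Omega)}{c(1-\Omega)} .
\end{aligned}
$$
Thus $b_1/b_2=\nu/(1-c)^2$, and $\nu^{-2}ab_1/b_2=L(T)/(1-c)^3-V(T^2)$. Their (40) is therefore exactly $\operatorname{tr}(KT)/(1-c)^3=V(T)$.

## References

F. Bach. High-dimensional analysis of double descent for linear regression with random projections. *SIAM Journal on Mathematics of Data Science*, 6(1), 2024. arXiv:2303.01372.

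T. I. Cannings and R. J. Samworth. Random-projection ensemble classification. *Journal of the Royal Statistical Society, Series B*, 79(4):959–1035, 2017.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. *NeurIPS*, 2020. Corrected version: arXiv:2006.10653.

R. J. Durrant and A. Kabán. Random projections as regularizers: Learning a linear discriminant from fewer observations than dimensions. *Machine Learning*, 99(2):257–286, 2015.

R. A. Fisher. The use of multiple measurements in taxonomic problems. *Annals of Eugenics*, 7(2):179–188, 1936.

W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur. A new approach for mutual information analysis of large dimensional multi-antenna channels. *IEEE Transactions on Information Theory*, 54(9):3987–4004, 2008.

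W. Hachem, P. Loubaton, J. Najim, and P. Vallet. On bilinear forms based on the resolvent of large random matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49(1):36–63, 2013.

L. R. Haff. An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis*, 9(4):531–544, 1979.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

A. Kammoun, L. Sanguinetti, M. Debbah, and M.-S. Alouini. Asymptotic analysis of RZF in large-scale MU-MIMO systems over Rician channels. *IEEE Transactions on Information Theory*, 65(11):7268–7286, 2019.

D. LeJeune, H. Javadi, and R. G. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020. arXiv:1910.04743.

D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 6(1), 2024. arXiv:2211.03751.

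R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

L. B. Niyazi, A. Kammoun, H. Dahrouj, M.-S. Alouini, and T. Y. Al-Naffouri. Asymptotic analysis of an ensemble of randomly projected linear discriminants. *IEEE Journal on Selected Areas in Information Theory*, 1(3):914–930, 2020.

[N24] L. B. Niyazi, A. Kammoun, H. Dahrouj, M.-S. Alouini, and T. Y. Al-Naffouri. An asymptotic study of discriminant and vote-averaging schemes for randomly-projected linear discriminants. *Journal of Machine Learning Research*, 25:1–65, 2024.

L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.

P. Patil and D. LeJeune. Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning. *ICLR*, 2024. arXiv:2310.04357.

C. Wang and B. Jiang. On the dimension effect of regularized linear discriminant analysis. *Electronic Journal of Statistics*, 12:2709–2742, 2018.
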